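# Viscosity Approximation with Random Over-Relaxation in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity approximation process in a separable Hilbert space when its relaxation parameters are independent copies of a real random variable $\omega$, which may leave $(0,1)$. For weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the process converges in mean square to the viscosity limit for every Borel quasinonexpansive mapping $T$ with $I-T$ demiclosed at zero if and only if $\mathbb E\,\omega(1-\omega)\ge0$ and $\omega$ is not concentrated on $\{0,1\}$. Suppose in addition that $\omega$ is bounded, nonnegative and exceeds $1$ with positive probability, and that $\{\alpha_n\}$ is nonincreasing. Then the process converges almost surely for every nonexpansive mapping with a fixed point if and only if $\sum\alpha_n^\kappa<\infty$, where $\kappa>0$ solves $\mathbb E|1-2\omega|^\kappa=1$. In the boundary case $\mathbb E\,\omega(1-\omega)=0$, sufficiency is proved under a further regularity condition on the weights. For the same bounded laws, no choice of weights guarantees almost sure convergence in the quasinonexpansive class.

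## 1. Introduction

Throughout, $H$ is a real separable Hilbert space. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *quasinonexpansive* if it has a fixed point and $\|Tx-q\|\le\|x-q\|$ whenever $x\in H$ and $q\in\operatorname{Fix}(T)$. We say that $I-T$ is *demiclosed at zero* if $y_n\rightharpoonup q$ and $y_n-Ty_n\to0$ imply $q\in\operatorname{Fix}(T)$. Nonexpansive mappings always have this property.

For quasinonexpansive $T$, the set $\operatorname{Fix}(T)$ is closed and convex. Each contraction $f:H\to H$ therefore determines a unique $z\in\operatorname{Fix}(T)$, the *viscosity limit*, with
$$\langle f(z)-z,q-z\rangle\le0\qquad(q\in\operatorname{Fix}(T)).\tag{1.1}$$
Moudafi [1] approximated this point for nonexpansive mappings. After a relaxation, his method works for quasinonexpansive mappings and needs only weights $\alpha_n\in(0,1)$ satisfying

(C1) $\alpha_n\to0$,

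(C2) $\sum_n\alpha_n=\infty$.

**Theorem 1.1** (Maingé [2]; Wongchan and Saejung [3]). *Let $T$ be quasinonexpansive with $I-T$ demiclosed at zero, let $f$ be a contraction, and assume (C1) and (C2). For each constant $\omega\in(0,1)$, the iterates*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\omega)x_n+\omega Tx_n\big)$$
*converge strongly to $z$.*

Wongchan and Saejung noticed that the argument in [2] covers only $\omega<1/2$. They recovered the range $(0,1)$ from a theorem on strongly quasinonexpansive mappings. Their corrected inequality [3, Proposition 1.2] can be expressed as follows: for every real $\omega$,
$$\|(1-\omega)x+\omega Tx-z\|^2=\|x-z\|^2+\omega(\omega-1)\|x-Tx\|^2-\omega h(x),\tag{1.2}$$
where $h(x):=\|x-z\|^2-\|Tx-z\|^2\ge0$.

No other constant relaxation works for all $T$, but random ones may. Combettes and Madariaga [4] introduced *super relaxations* for stochastic Fejér-type methods. In our normalization, these are random parameters that may exceed $1$ and satisfy $\mathbb E\,\omega(1-\omega)\ge0$. Their methods have no viscosity term and converge weakly, or strongly under additional assumptions. See also [5] for randomly relaxed Krasnosel'skiĭ–Mann iterations, and [6] for a Halpern-type method in which the noise lies in the operator. If $T=I-(2/L)\nabla g$ for a convex function $g$ with $L$-Lipschitz gradient, then $\omega>1$ means a gradient step longer than $2/L$.

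In this paper we determine which laws of relaxation the viscosity process tolerates. Let $\omega_1,\omega_2,\dots$ be independent copies of a real random variable $\omega$, let $x_1\in H$ be deterministic, and put
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\omega_n)x_n+\omega_nTx_n\big).\tag{1.3}$$
We always take $T$ to be Borel measurable. Since long steps can leave a convex set, our mappings are defined on all of $H$. Self-mappings of a closed convex set are covered by composing them with the metric projection onto that set. We obtain three results, all under (C1) and (C2).

- Theorem 1.1 holds in mean square exactly when $\mathbb E\,\omega(1-\omega)\ge0$ and $\mathbb P(\omega\in\{0,1\})<1$ (Theorem 2.3).
- Let such an $\omega$ be bounded and nonnegative, with $\mathbb P(\omega>1)>0$, and let the weights be nonincreasing. Almost sure convergence for all nonexpansive mappings is then equivalent to $\sum\alpha_n^\kappa<\infty$, where $\mathbb E|1-2\omega|^\kappa=1$ (Theorem 2.4). An extra regularity condition on the weights is used when $\mathbb E\,\omega(1-\omega)=0$. No error bound, compactness or differentiability is assumed.
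- For the same bounded laws and any weights, there is a discontinuous quasinonexpansive mapping for which (1.3) converges in mean square and is almost surely unbounded (Example 2.12).

The number $\kappa$ is the tail exponent of Kesten [7] and Goldie [8] for the affine recursion that arises when $T=-I$. Such exponents are known to describe heavy tails in stochastic gradient descent [9]. The main point here is that, for almost sure convergence, no nonexpansive mapping is worse than $-I$ on the real line. To prove this, we compare the iterates with a monotone differential equation that is run for time $\omega_n$ at step $n$. The choice of equation is suggested by the modified equations of backward error analysis [10]. The subsequent summation over dyadic levels is in the spirit of the good-$\lambda$ method [11].

## 2. Results

We use two standard facts from probability.

**Lemma 2.1** (Robbins and Siegmund [12]). *Let $X_n,Y_n\ge0$ be integrable and adapted to $\{\mathcal F_n\}$, and let $c_n\ge0$ be summable constants. If $\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n-Y_n+c_n$, then almost surely $\{X_n\}$ converges and $\sum Y_n<\infty$.*

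**Lemma 2.2** (conditional Borel–Cantelli lemma; see [13]). *If $0\le Y_n\le1$ are adapted to $\{\mathcal F_n\}$ and $\sum\mathbb E[Y_{n+1}\mid\mathcal F_n]=\infty$ almost surely, then $\sum Y_n=\infty$ almost surely.*

Set $\theta=\omega(\omega-1)\ge-1/4$ and $\sigma=-\mathbb E\theta\in[-\infty,1/4]$. We call the law of $\omega$ *admissible* if
$$\sigma\ge0\quad\text{and}\quad\mathbb P(\theta\ne0)>0.$$
Since $\omega^2\le2\theta+1$, an admissible law has a finite second moment. Its mean $m=\mathbb E\omega=\mathbb E\omega^2+\sigma$ lies in $(0,1]$, and $\mathbb E|\omega|\le1$.

For almost sure convergence we consider the following condition.

(B) The law is admissible, $0\le\omega\le\bar\omega$ for a constant $\bar\omega$, and $\mathbb P(\omega>1)>0$.

Under (B), the function $\varphi(j)=\mathbb E|1-2\omega|^j$ is strictly convex on $(0,\infty)$ and tends to infinity. Moreover $\varphi(0+)\le1$ and $\varphi(2)=1-4\sigma$. Hence there is a unique $\kappa>0$ with $\varphi(\kappa)=1$, and $\varphi<1$ on $(0,\kappa)$. We have $\kappa\ge2$, with equality exactly when $\sigma=0$.

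Our two theorems read as follows.

**Theorem 2.3.** *Let $\{\alpha_n\}$ satisfy (C1) and (C2). If the law of $\omega$ is admissible, then the process (1.3) satisfies*
$$\mathbb E\|x_n-z\|^2\to0$$
*for every Borel quasinonexpansive $T$ with $I-T$ demiclosed at zero, every contraction $f$, and every $x_1$. If the law is not admissible, there are such $T,f,x_1$ in $\mathbb R^2$ for which $\{x_n\}$ does not converge to $z$ in probability.*

**Theorem 2.4.** *Assume (B), and let $\{\alpha_n\}$ be nonincreasing and satisfy (C1) and (C2). If $\sigma=0$, assume also*

(C3) $\sum_n(\alpha_n-\alpha_{n+1})^2/\alpha_n^3<\infty$.

*Then the following are equivalent.*

(i) *For every $H$, every nonexpansive $T:H\to H$ with a fixed point, every contraction $f$ and every $x_1$, we have $\|x_n-z\|\to0$ almost surely.*

(ii) $\sum_n\alpha_n^\kappa<\infty$.

*If (ii) fails, then $\{x_n\}$ is almost surely unbounded for $H=\mathbb R$, $T=-I$ and $f\equiv1$. This last assertion does not need (C3).*

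Let $\ell<1$ be a Lipschitz constant of $f$, and write
$$\gamma=1-\ell,\qquad u=f(z)-z,\qquad s_n=\|x_n-z\|^2,\qquad r_n=\|x_n-Tx_n\|.$$
Also write $h_n=h(x_n)$ and $\theta_n=\omega_n(\omega_n-1)$. Note that $r_n^2\le4s_n$ and $0\le h_n\le s_n$. The symbol $\mathbb E_n$ denotes conditional expectation given $\omega_1,\dots,\omega_{n-1}$.

**Lemma 2.5.** *Let $T$ be quasinonexpansive with $I-T$ demiclosed at zero, and assume (C1). For each $\varepsilon>0$ there are $\delta\in(0,1)$ and $L\ge0$ such that, with*
$$U=\{x:\|x-z\|^2\le1/\delta,\ \|x-Tx\|\ge\delta\},$$
*the following holds for all $n$ beyond a deterministic index:*
$$s_{n+1}\le(1-\gamma\alpha_n)s_n+(1-\alpha_n)(\theta_nr_n^2-\omega_nh_n)+\alpha_n(1+|\omega_n|)\big(\varepsilon(1+s_n)+L\mathbf 1_U(x_n)\big).\tag{2.1}$$

*Proof.* Put $\chi(x)=2\langle u,x-z\rangle_++2\|u\|\|x-Tx\|$, so that $\chi(x)\le6\|u\|\|x-z\|$. Outside a large ball, $\chi(x)\le\frac\varepsilon2\|x-z\|^2$. Inside that ball, $\chi(x)\le\varepsilon/2$ whenever $\|x-Tx\|$ is small enough. Otherwise weak compactness and demiclosedness would produce a fixed point violating (1.1). Thus, for suitable $\delta$ and $L$,
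$$\chi(x)\le\tfrac\varepsilon2(1+\|x-z\|^2)+L\mathbf 1_U(x).$$

Write $x_{n+1}-z=v_n+\alpha_nu$, where
$$v_n=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)\big((1-\omega_n)x_n+\omega_nTx_n-z\big).$$
By convexity and (1.2), $\|v_n\|^2$ is at most the sum of the first two terms on the right of (2.1). Since $\|v_n-(x_n-z)\|\le2\alpha_n\sqrt{s_n}+|\omega_n|r_n$, we also have
$$s_{n+1}\le\|v_n\|^2+\alpha_n(1+|\omega_n|)\chi(x_n)+\alpha_n^2\big(4\|u\|\sqrt{s_n}+\|u\|^2\big).$$
For large $n$, the last term is at most $\frac\varepsilon2\alpha_n(1+s_n)$. ☐

*Proof of Theorem 2.3.* Suppose that the law is admissible. Each $s_n$ is integrable, because $\sqrt{s_{n+1}}\le(1+2|\omega_n|)\sqrt{s_n}+\|u\|$. If $\sigma=0$, a relaxed step need not decrease the expected squared distance, so we use the strictly concave function
$$g(s)=s+\log(1+s).$$
It satisfies $1\le g'\le2$. Fix $\varepsilon\in(0,\gamma/8)$, apply Lemma 2.5, and put
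$$t_n=s_n+(1-\alpha_n)(\theta_nr_n^2-\omega_nh_n).$$
This is nonnegative by (1.2). Concavity and (2.1) give
$$\mathbb E_ng(s_{n+1})\le\mathbb E_ng(t_n)-\gamma\alpha_ns_n+4\varepsilon\alpha_n(1+s_n)+4L\alpha_n\mathbf 1_U(x_n).\tag{2.2}$$

There is $c>0$ such that, for all $s,t\ge0$,
$$g(t)\le g(s)+g'(s)(t-s)-c\min\{1,(t-s)^2\}\mathbf 1_{\{s\le1/\delta\}}.$$
Hence, when $\alpha_n\le1/2$,
$$\mathbb E_ng(t_n)\le g(s_n)-\psi(r_n,h_n)\mathbf 1_U(x_n),\qquad \psi(r,h):=\frac{mh}2+\frac c4\,\mathbb E\min\{1,(\theta r^2-\omega h)^2\}.$$
The function $\psi$ is continuous on $[\delta,2/\sqrt\delta]\times[0,1/\delta]$. It is positive there because $m>0$ and $\mathbb P(\theta\ne0)>0$. Its minimum therefore exceeds $4L\alpha_n$ for large $n$. Using $s\ge g(s)/2$ in (2.2), we obtain
$$\mathbb Eg(s_{n+1})\le(1-\gamma\alpha_n/4)\,\mathbb Eg(s_n)+4\varepsilon\alpha_n.$$
By (C2), $\limsup\mathbb Eg(s_n)\le16\varepsilon/\gamma$. Since $\varepsilon$ is arbitrarily small, $\mathbb Es_n\to0$.

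A law can fail to be admissible in two ways.

*Case 1: $\sigma<0$.* As $t\downarrow0$, the quantity $t^{-1}\log(1+4\theta t)$ increases to $4\theta$, and it is bounded below for $t\le1/2$. So $\mathbb E\log(1+4\theta t)>0$ for some $t\in(0,1/2]$. Let $T$ be the rotation of $\mathbb R^2$ through the angle $2\arcsin\sqrt t$, and take $f\equiv0$ and $x_1\ne0$. Then
$$\|x_{n+1}\|^2=(1-\alpha_n)^2(1+4\theta_nt)\|x_n\|^2.$$
By (C1) and the strong law of large numbers, $\|x_n\|\to\infty$ almost surely.

*Case 2: $\omega\in\{0,1\}$ almost surely.* Define $Tx=\|x\|(1,-1)/\sqrt2$ if the second coordinate of $x$ is nonnegative, and $Tx=\|x\|(1,1)/\sqrt2$ otherwise. Then $\|Tx\|=\|x\|$ and $\|x-Tx\|\ge\|x\|/\sqrt2$. Thus $T$ is quasinonexpansive, $I-T$ is demiclosed at zero, and $z=0$.

Take $f\equiv x_1=(1,0)$. The iterates remain in the cone spanned by $(1,1)$ and $(1,-1)$. Let $y\in\{x_n,Tx_n\}$ be the point selected by $\omega_n$. Pairing $x_{n+1}$ with $y/\|y\|$ gives
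$$\|x_{n+1}\|\ge\alpha_n/\sqrt2+(1-\alpha_n)\|x_n\|.$$
Hence $\|x_n\|\ge1/\sqrt2$ for all $n$. ☐

We now prepare for Theorem 2.4. Assume (B), let $T$ be nonexpansive, and translate so that $z=0$. The letters $C$ and $c$ denote positive constants that depend only on the law of $\omega$, on $\ell$ and on $\|u\|$. They may change from line to line. Put
$$A=I-T,\qquad F=I-f,\qquad G_\alpha=(1-\alpha)A+\frac\alpha mF.$$
One step of (1.3) from $x$ with weight $\alpha$ is
$$x'=x-\omega G_\alpha x+k,\qquad k=(\omega/m-1)\alpha Fx,\qquad\mathbb Ek=0.\tag{2.3}$$
We can write $G_\alpha=\lambda(I-S_\alpha)$, where $\lambda=1-\alpha+\alpha/m$ and $S_\alpha$ is a convex combination of $T$ and $f$. Since $S_\alpha$ is nonexpansive,
$$\langle G_\alpha x-G_\alpha y,x-y\rangle\ge\frac1{2\lambda}\|G_\alpha x-G_\alpha y\|^2.\tag{2.4}$$
Let $D$ be the closed ball about $0$ of radius $\max\{1,\|u\|/\gamma\}$. Then $S_\alpha(D)\subset D$, and $\|S_\alpha p\|\le\|p\|$ for $p\notin D$.

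In Lemmas 2.6–2.9 we assume $\sigma>0$. Thus $\kappa>2$ and
$$\eta:=\mathbb E\omega^2/m\in(0,1).$$
Fix $\alpha_*\in(0,1/2]$ so that $\lambda\eta\le(1+\eta)/2$ for $0\le\alpha\le\alpha_*$.

**Lemma 2.6.** *For $\alpha\in[0,\alpha_*]$, the mapping $Q_\alpha=I-\frac\eta2G_\alpha$ is a bijection of $H$ with $Q_\alpha(D)\subset D$. The mapping $B_\alpha=G_\alpha Q_\alpha^{-1}$ is Lipschitz and has the following properties.*

(a) *There is $C_0\ge1$ such that $\|B_\alpha\xi-B_{\alpha'}\xi\|\le C_0|\alpha-\alpha'|$ for $\xi\in D$ and $\alpha,\alpha'\in[0,\alpha_*]$. In particular, $\|B_\alpha0\|\le C_0\alpha$.*

(b) *A solution of $\dot\xi=-B_\alpha\xi$ starting in $D$ stays in $D$. The norm of $b(t)=B_\alpha\xi(t)$ is nonincreasing, and*
$$\|b(t)-b(0)\|^2\le Ct\big(\|b(0)\|^2-\|b(t)\|^2\big).\tag{2.5}$$

*Proof.* We have $Q_\alpha=(1-\lambda\eta/2)I+(\lambda\eta/2)S_\alpha$ with $\lambda\eta/2\le(1+\eta)/4<1/2$. Hence $Q_\alpha(D)\subset D$. By the contraction principle, $Q_\alpha$ is bijective, and its inverse is $2/(1-\eta)$-Lipschitz. From (2.4),
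$$\langle B_\alpha\xi-B_\alpha\zeta,\xi-\zeta\rangle\ge\Big(\frac1{2\lambda}-\frac\eta2\Big)\|B_\alpha\xi-B_\alpha\zeta\|^2\ge c\|B_\alpha\xi-B_\alpha\zeta\|^2.\tag{2.6}$$
In particular, $B_\alpha$ is Lipschitz.

For (a), let $p=Q_\alpha^{-1}\xi$ and $p'=Q_{\alpha'}^{-1}\xi$. Then $\|p\|\le C$, and
$$\tfrac\eta2\|B_\alpha\xi-B_{\alpha'}\xi\|=\|p-p'\|\le C\|Q_{\alpha'}p-Q_\alpha p\|\le C|\alpha-\alpha'|.$$
The last assertion of (a) follows from $B_00=0$.

For (b), if $\xi\notin D$, then $p=Q_\alpha^{-1}\xi\notin D$, and
$$\langle B_\alpha\xi,\xi\rangle\ge\lambda\big(\langle p-S_\alpha p,p\rangle-\tfrac12\|p-S_\alpha p\|^2\big)=\tfrac\lambda2\big(\|p\|^2-\|S_\alpha p\|^2\big)\ge0.$$
So $D$ is invariant. The function $b$ is locally Lipschitz, and (2.6) gives $-\langle\dot b,b\rangle\ge c\|\dot b\|^2$ almost everywhere. Integration and the Cauchy–Schwarz inequality give the remaining assertions. ☐

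For $x\in H$, $\xi\in D$ and $0<\alpha\le\alpha_*$, define
$$\beta(\xi,\alpha)=\|B_\alpha\xi\|+C_0\alpha,\qquad V(x,\xi,\alpha)=\|x-\xi\|^2+K\beta(\xi,\alpha)^2,$$
where $K\ge1$ will be chosen in Lemma 2.8.

In the next two lemmas, $x,\xi\in D$ and $0<\alpha'\le\alpha\le\alpha_*$ are fixed. The point $x'$ is given by (2.3), and $\xi'=\xi(\omega)$, where $\xi(\cdot)$ solves $\dot\xi=-B_\alpha\xi$ with initial value $\xi$. We write $\beta,V$ for the values at $(x,\xi,\alpha)$ and $\beta',V'$ for the values at $(x',\xi',\alpha')$. Finally, put
$$e=x-\xi,\qquad b=B_\alpha\xi,\qquad d=G_\alpha x-b,\qquad J=\|b\|^2-\|b(\omega)\|^2\in[0,\beta^2].$$
Since $b=G_\alpha(\xi+\frac\eta2b)$, the mapping $G_\alpha$ is $2\lambda$-Lipschitz, $\|e\|\le C$ and $\alpha\le\beta$, we have
$$\|d\|\le2\|e\|+C\beta.\tag{2.7}$$

**Lemma 2.7.** *We have $\beta'^2\le\beta^2-J$ and*
$$\|x'-\xi'\|^2\le\|e\|^2+\theta\|d\|^2+Z+C_1\big(\|d\|(\sqrt J+\alpha)+J+\alpha^2\big),\tag{2.8}$$
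*where $C_1$ is a constant, $\mathbb EZ=0$, and $|Z|\le C(\beta\|d\|+\alpha\|e\|)$.*

*Proof.* Lemma 2.6(a) gives $\beta'\le\|b(\omega)\|+C_0\alpha$, which implies the first assertion.

Let $a=G_\alpha x$, $p(t)=\xi(t)+\frac\eta2b(t)$ and $e(t)=x-ta-\xi(t)$. Then $b(t)=G_\alpha p(t)$, $\dot e(t)=-(a-b(t))$, and
$$e(t)=(x-p(t))-t(a-b(t))-(t-\eta/2)b(t).$$
By (2.4),
$$\frac d{dt}\|e(t)\|^2\le(2t-1/\lambda)\|a-b(t)\|^2+(2t-\eta)\langle a-b(t),b(t)\rangle.\tag{2.9}$$
For $0\le t\le\omega$, the vector $w=b(t)-b$ satisfies $\|w\|^2\le CJ$ by (2.5). Also
$$2|\langle w,b(t)\rangle|=\big|\|w\|^2+\|b(t)\|^2-\|b\|^2\big|\le CJ.$$
Therefore replacing $b(t)$ by $b$ on the right of (2.9) causes an error of at most $C(\|d\|\sqrt J+J)$. Integrating,
$$\|e(\omega)\|^2\le\|e\|^2+(\omega^2-\omega/\lambda)\|d\|^2+(\omega^2-\eta\omega)\langle d,b\rangle+C(\|d\|\sqrt J+J).$$
Since $\|d\|\le C$, the second term on the right is at most $\theta\|d\|^2+C\alpha\|d\|$.

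Now $x'-\xi'=e(\omega)+k$, where $\|k\|\le C\alpha$ and $\|e(\omega)-e\|\le C(\|d\|+\sqrt J)$. Expanding the square gives (2.8) with
$$Z=(\omega^2-\eta\omega)\langle d,b\rangle+2\langle e,k\rangle.$$
This has mean zero by (2.3) and the choice of $\eta$. ☐

Put $\nu=\min\{1,\kappa-2\}$.

**Lemma 2.8.** *The constant $K$ can be chosen so that*
$$\mathbb EV'^{\,j/2}\le V^{j/2}+V^{j/2-1}\big(-c\|d\|^2+C\alpha^2\big)\qquad(j=2,\ \kappa-\nu),\tag{2.10}$$
$$\mathbb EV'^{\,\kappa/2}\le V^{\kappa/2}+CV^{\kappa/2-1}\Big(\frac\beta{\sqrt V}\|d\|^2+\alpha^2\Big).\tag{2.11}$$

*Proof.* In this proof, constants do not depend on $K$. Take $K\ge2C_1$. By Lemma 2.7,
$$V'\le V+\theta\|d\|^2+Z+Y,\tag{2.12}$$
where $Y\ge0$ is the deterministic number
$$Y=\max_{0\le v\le\beta^2}\Big\{C_1\big(\|d\|(\sqrt v+\alpha)+v+\alpha^2\big)-Kv\Big\}.$$
It satisfies both
$$Y\le C(\|d\|^2/K+K\alpha^2)\qquad\text{and}\qquad Y\le C(\beta\|d\|+\alpha^2).\tag{2.13}$$
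Set $t=\|d\|^2/(4V)$, $y=\beta/\sqrt V\le K^{-1/2}$ and $W=(Z+Y)/V$. By (2.7), (2.12) and (2.13),
$$t\le1+Cy,\qquad|W|\le Cy,\qquad V'/V\le1+4\theta t+W.$$
Let $j\in\{2,\kappa-\nu,\kappa\}$. We distinguish two cases, according to a small constant $t_0\in(0,1)$.

*Case 1: $t\le t_0$.* If $t_0$ is small and $K$ is large, then $|4\theta t+W|\le1/2$. Use the bound $(1+v)^{j/2}\le1+\frac j2v+Cv^2$ for $|v|\le1/2$, together with $\mathbb EZ=0$, the estimate $Z^2/V^2\le C(t/K+\alpha^2/V)$, and (2.13). This gives
$$\mathbb E(V'/V)^{j/2}\le1-4\sigma t+C\big(t^2+t/K+K\alpha^2/V\big).$$
Fix $t_0$ with $Ct_0\le\sigma$. For large $K$, the right side is at most $1-\sigma t+CK\alpha^2/V$.

*Case 2: $t>t_0$.* Put $\bar t=\min\{t,1\}$. Then $1+4\theta\bar t=(1-\bar t)+\bar t(1-2\omega)^2$. The function $v\mapsto v^{j/2}$ is convex, and it is Lipschitz on bounded subsets of $[0,\infty)$. Hence
$$\mathbb E(V'/V)^{j/2}\le1-(1-\varphi(j))\bar t+Cy.$$
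For $j=\kappa$, this is at most $1+Cyt/t_0$. For the other two values of $j$ we have $\varphi(j)<1$, so it is at most $1-ct$ once $K$ is large.

Fix such a $K$ and multiply by $V^{j/2}$. ☐

From now on $K$ is absorbed into the constants. Inequality (2.11) allows some growth at the exponent $\kappa$. The next lemma offsets this growth by the decrease at the exponent $\kappa-\nu$, and produces a Lyapunov function for each level $\rho$ of the residual.

**Lemma 2.9.** *There is a constant $\Lambda\ge2$, and there are Borel functions $\Phi_\rho(\cdot,\alpha):H\to[0,\infty)$, defined for $0<\alpha\le\alpha_*$ and $\rho\ge2C_0\alpha$, such that*
$$\Phi_\rho(x,\alpha)\le C\rho^{\kappa-2}(\|x\|^2+\alpha^2).\tag{2.14}$$
*Moreover, for $x\in D$, $r=\|Ax\|$ and $0<\alpha'\le\alpha$,*
$$\mathbb E\Phi_\rho(x',\alpha')\le\Phi_\rho(x,\alpha)-\rho^\kappa\mathbf 1_{\{r\ge\Lambda\rho\}}+C\alpha^2(r+\alpha)^{\kappa-2}.\tag{2.15}$$

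*Proof.* For $j\ge2$, let
$$\Gamma_j(v)=\begin{cases}v^{j/2},&0\le v\le\rho^2,\\[2pt] \rho^j+\frac j2\rho^{j-2}(v-\rho^2),&v\ge\rho^2.\end{cases}$$
Then $\Gamma_j(v)\le\min\{v^{j/2},\frac j2\rho^{j-2}v\}$. With a constant $K'$ to be chosen, define
$$\mathcal L(x,\xi,\alpha)=\Gamma_\kappa(V)+K'\beta^\nu\,\Gamma_{\kappa-\nu}(V),$$
$$\Phi_\rho(x,\alpha)=\inf\{\mathcal L(x,\xi,\alpha):\xi\in D,\ \beta(\xi,\alpha)\le\rho\}.$$
This infimum is upper semicontinuous in $x$, hence Borel. The choice $\xi=0$ is allowed by Lemma 2.6(a), and it gives (2.14).

Let $x\in D$ and let $\xi$ be allowed in the infimum. Since $\xi'\in D$ and $\beta'\le\beta$, the point $\xi'$ is allowed at the weight $\alpha'$. Put $R=\min\{\sqrt V,\rho\}$, so that $\alpha\le\beta\le R$. As a function of $v^{j/2}$, $\Gamma_j(v)$ is concave, with derivative $(R/\sqrt V)^{j-2}$ at $v=V$. Lemma 2.8 therefore gives
$$\mathbb E\Gamma_\kappa(V')-\Gamma_\kappa(V)\le CR^{\kappa-2}\big((\beta/R)^\nu\|d\|^2+\alpha^2\big),$$
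$$\mathbb E\Gamma_{\kappa-\nu}(V')-\Gamma_{\kappa-\nu}(V)\le R^{\kappa-\nu-2}\big(-c\|d\|^2+C\alpha^2\big).\tag{2.16}$$
In the first line we used $\beta/\sqrt V\le(\beta/R)^\nu$. Taking $K'=C/c$, we obtain
$$\mathbb E\mathcal L(x',\xi',\alpha')\le\mathcal L(x,\xi,\alpha)+C\alpha^2R^{\kappa-2}.\tag{2.17}$$

Suppose that $r\ge\Lambda\rho$. Since $\|G_\alpha x-Ax\|\le C\alpha$, we have $\|d\|\ge(\Lambda-C)\rho$. For large $\Lambda$, (2.7) then forces $V\ge\rho^2$, and the right side of (2.16) is negative. By (2.10) with $j=2$, after enlarging $\Lambda$,
$$\mathbb E\Gamma_\kappa(V')-\Gamma_\kappa(V)\le\tfrac\kappa2\rho^{\kappa-2}\big(\mathbb EV'-V+\rho^2\big)\le-\rho^\kappa.$$
So in this case the last term of (2.17) can be replaced by $-\rho^\kappa$.

It remains to bound $R$ when $\xi$ nearly attains the infimum. At the point $Q_\alpha x\in D$, the values of $\beta$ and $\sqrt V$ are at most $C(r+\alpha)$. If this point is not allowed, then $R\le\rho\le C(r+\alpha)$. If it is allowed, then $\Phi_\rho(x,\alpha)\le C(r+\alpha)^\kappa$. Since $R^\kappa\le\mathcal L$, we again get $R\le C(r+\alpha)$ whenever $\mathcal L(x,\xi,\alpha)\le\Phi_\rho(x,\alpha)+\alpha^\kappa$. Letting $\xi$ run through a minimizing sequence proves (2.15). ☐

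*Proof of Theorem 2.4.* We first assume (ii) and prove (i).

*Case 1: $\sigma>0$.* Fix $\varepsilon\in(0,1)$. For large $N$, with $\alpha_N\le\alpha_*$, put
$$\tau=\inf\{n\ge N:s_n>\varepsilon\},\qquad \Delta_N=\sup_{n\ge N}(\mathbb Es_n+\alpha_n^2)+\sum_{n\ge N}\alpha_n^\kappa.$$
By Theorem 2.3 and (ii), $\Delta_N\to0$. It suffices to prove that $\mathbb P(\tau<\infty)\to0$ as $N\to\infty$. For $N\le n<\tau$ we have $x_n\in D$ and $r_n\le2$.

Let $\rho$ range over $1,\frac12,\frac14,\dots$, and let $n_\rho$ be the first $n\ge N$ with $2C_0\alpha_n\le\rho$. Write
$$P_{n,\rho}=\mathbb P(r_n\ge\Lambda\rho,\ n<\tau),\qquad E_{n,j}=\mathbb E\big[(r_n+\alpha_n)^j\mathbf 1_{\{n<\tau\}}\big].$$
By Lemma 2.9, the nonnegative numbers $a_n=\mathbb E[\Phi_\rho(x_n,\alpha_n)\mathbf 1_{\{n<\tau\}}]$, $n\ge n_\rho$, satisfy
$$a_{n_\rho}\le C\rho^{\kappa-2}\Delta_N,\qquad a_{n+1}\le a_n-\rho^\kappa P_{n,\rho}+C\alpha_n^2E_{n,\kappa-2}.$$
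Consequently, for nonincreasing weights $w_n\in[0,1]$ and any finite $N'$,
$$\sum_{n=n_\rho}^{N'}w_n\rho^\kappa P_{n,\rho}\le C\rho^{\kappa-2}\Delta_N+C\sum_{n=n_\rho}^{N'}w_n\alpha_n^2E_{n,\kappa-2}.\tag{2.18}$$
If $4C_0\Lambda\alpha_n\le r_n\le2$, then some dyadic $\rho\ge2C_0\alpha_n$ lies in $(r_n/(2\Lambda),r_n/\Lambda]$. Hence
$$E_{n,j}\le C\alpha_n^j+C\sum_{\rho\ge2C_0\alpha_n}\rho^jP_{n,\rho}\qquad(j=\kappa\pm1).\tag{2.19}$$

Take $w_n=\alpha_n/\rho$ in (2.18) and sum over $\rho$. We have $\sum_\rho\rho^{\kappa-2}<\infty$ and $\sum_{\rho\ge2C_0\alpha_n}\alpha_n/\rho\le1$. With (2.19), this yields
$$\sum_{n=N}^{N'}\alpha_nE_{n,\kappa-1}\le C\Delta_N+C_2\sum_{n=N}^{N'}\alpha_n^2E_{n,\kappa-2}$$
for a constant $C_2$. The inequality $C_2\alpha^2v^{\kappa-2}\le\frac12\alpha v^{\kappa-1}+C\alpha^\kappa$ lets us absorb the last sum. Letting $N'\to\infty$, we get
$$\sum_{n\ge N}\alpha_n^2E_{n,\kappa-2}\le\sum_{n\ge N}\alpha_nE_{n,\kappa-1}\le C\Delta_N.$$
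Now take $w_n=\rho$ in (2.18), sum over $\rho$, and use (2.19) again. The result is
$$\sum_{n\ge N}\mathbb E\big[r_n^{\kappa+1}\mathbf 1_{\{n<\tau\}}\big]\le C\Delta_N.\tag{2.20}$$

We pass from residuals to distances. Apply Lemma 2.5 with $\gamma\varepsilon/(4+4\bar\omega)$ in place of $\varepsilon$. Since $\omega_nh_n\ge0$ and $\mathbf 1_U(x_n)\le r_n^2/\delta^2$, for large $N$ and $N\le n<\tau$ we have
$$s_{n+1}-\varepsilon/2\le(1-\gamma\alpha_n)(s_n-\varepsilon/2)+(\theta_n+\sigma/2)r_n^2.$$
The variable $\theta+\sigma/2$ is bounded and has negative mean. Therefore
$$\mathbb E\big(q+(\theta+\sigma/2)v\big)_+^\kappa\le q^\kappa+Cv^\kappa\qquad(q,v\ge0).$$
Indeed, the left side is at most $q^\kappa$ when $v/q$ is small, and at most $Cv^\kappa$ otherwise. Thus $q_n=(s_n-\varepsilon/2)_+$ satisfies
$$\mathbb E_nq_{n+1}^\kappa\le q_n^\kappa+Cr_n^{2\kappa}\le q_n^\kappa+Cr_n^{\kappa+1}\qquad(N\le n<\tau).$$
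On $\{\tau>N\}$ we have $q_N^\kappa\le s_N$. Stopping at $\tau$ and using (2.20) gives
$$(\varepsilon/2)^\kappa\,\mathbb P(N<\tau<\infty)\le C\Delta_N.$$
Also $\mathbb P(\tau=N)\le\Delta_N/\varepsilon$. Hence $\mathbb P(\tau<\infty)\to0$.

*Case 2: $\sigma=0$.* Here $\kappa=2$. For $0<\alpha\le1/2$, let $p_\alpha$ be the fixed point of the contraction $S_\alpha$, so that $G_\alpha p_\alpha=0$. The operator $G_\alpha$ is strongly monotone with constant $\gamma\alpha/m$. It follows that
$$\|p_\alpha\|\le\|u\|/\gamma,\qquad\|Ap_\alpha\|\le C\alpha,\qquad\|p_\alpha-p_{\alpha'}\|\le C|\alpha-\alpha'|/\alpha.$$
Let $v$ be the variance of $\omega$, and put $\xi_\alpha=p_\alpha-(v/m)Ap_\alpha$. For $x\in H$, write now $b=Ap_\alpha$, $d=Ax-b$ and $e=x-\xi_\alpha$. Since $p_\alpha=\alpha f(p_\alpha)+(1-\alpha)(p_\alpha-mb)$,
$$x'-\xi_\alpha=(1-\alpha)\big[e-\omega d-(\omega-m)b\big]+\alpha\big[f(x)-f(p_\alpha)+(v/m)b\big].$$
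In the mean square of the first bracket, the terms containing $\langle d,b\rangle$ cancel. What remains is
$$\|e\|^2-2m\langle d,x-p_\alpha\rangle+\mathbb E\omega^2\,\|d\|^2+v\|b\|^2\le\|e\|^2+C\alpha^2,$$
where we used (2.4) for $G_0=A$. The squared norm of the second bracket is at most $(\ell\|e\|+C\alpha)^2\le\ell\|e\|^2+C\alpha^2$. By convexity,
$$\mathbb E\|x'-\xi_\alpha\|^2\le(1-\gamma\alpha)\|e\|^2+C\alpha^2.$$
Put $e_n=x_n-\xi_{\alpha_n}$. Young's inequality gives, for large $n$,
$$\mathbb E_n\|e_{n+1}\|^2\le(1-\gamma\alpha_n/2)\|e_n\|^2+C\alpha_n^2+C(\alpha_n-\alpha_{n+1})^2/\alpha_n^3.$$
By (ii), (C3), Lemma 2.1 and (C2), $e_n\to0$ almost surely. The points $\xi_{\alpha_n}$ are deterministic, so Theorem 2.3 forces $\xi_{\alpha_n}\to z$. This proves (i).

Conversely, suppose that $\sum\alpha_n^\kappa=\infty$. For $H=\mathbb R$, $T=-I$ and $f\equiv1$, the process is
$$x_{n+1}=\alpha_n+(1-\alpha_n)M_nx_n,\qquad M_n=1-2\omega_n.$$
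Write $M=1-2\omega$. Fix $R\ge|x_1|$, allow constants to depend on $R$, and let $\tau$ now be the first $n$ with $|x_n|>R$. We show that $\tau<\infty$ almost surely.

For a new constant $\Lambda\ge1$, put $g_\alpha(x)=|x|^{\kappa-1}(|x|-\Lambda\alpha)_+$. If $\Lambda\alpha\le|x|\le R$, then
$$\big||x'|^j-|Mx|^j\big|\le C\alpha|x|^{j-1}\qquad(j=\kappa-1,\ \kappa),$$
with $C$ independent of $\Lambda$. Since $\varphi(\kappa)=1$,
$$\mathbb Eg_\alpha(x')\ge\mathbb E|x'|^\kappa-\Lambda\alpha\,\mathbb E|x'|^{\kappa-1}\ge g_\alpha(x)+\big(\Lambda(1-\varphi(\kappa-1))-2C\big)\alpha|x|^{\kappa-1}.$$
Choose $\Lambda$ so that the coefficient in parentheses is at least $1$. Then the last term is at least $\alpha^\kappa$. If $|x|<\Lambda\alpha$, we trivially have $\mathbb Eg_\alpha(x')\ge0=g_\alpha(x)$. Moreover $g_{\alpha_{n+1}}\ge g_{\alpha_n}$, and the process stopped at $\tau$ is bounded. Summing these inequalities gives
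$$\mathbb E\sum_{n<\tau}\alpha_n^\kappa\mathbf 1_{\{|x_n|\ge\Lambda\alpha_n\}}<\infty.\tag{2.21}$$

By (B), there are $\delta,\pi>0$ with $\mathbb P(M\le-1-\delta)\ge\pi$ and $\mathbb P(M\ge-1)\ge\pi$. For any real $a,b$, the inequality $|a+bM|\ge\delta|b|/2$ holds throughout one of these two events. As $M$ is bounded, it follows that
$$\mathbb P\big(|a+bM|\ge c\max\{|a|,|b|\}\big)\ge\pi.\tag{2.22}$$
Condition on the past at time $n$. By (2.22), $|x_{n+1}|\ge c\alpha_n$ with probability at least $\pi$. For $L\ge3$, the point $x_{n+L}$ is an affine function of $M_{n+1}$ whose coefficients are independent of $M_{n+1}$. Its slope is
$$x_{n+1}\prod_{i=n+1}^{n+L-1}(1-\alpha_i)\prod_{i=n+2}^{n+L-1}M_i.$$
Applying (2.22) again, for large $n$ we have $|x_{n+L}|\ge\frac12c^2(1+\delta)^{L-2}\alpha_n$ with conditional probability at least $\pi^L$. Choose $L$ so that this lower bound is at least $\Lambda\alpha_n\ge\Lambda\alpha_{n+L}$. Lemma 2.2, applied along a residue class modulo $L$ on which $\sum\alpha_n^\kappa$ diverges, gives
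$$\sum_n\alpha_n^\kappa\mathbf 1_{\{|x_n|\ge\Lambda\alpha_n\}}=\infty\quad\text{almost surely}.$$
By (2.21), $\tau<\infty$ almost surely. Since $R$ is arbitrarily large, $\{x_n\}$ is almost surely unbounded. ☐

*Remark 2.10.* The same comparison gives a last-iterate rate for the process without a viscosity term, $x_{n+1}=(1-\omega_n)x_n+\omega_nTx_n$, whose residuals need not decrease. Assume (B) and $\sigma>0$, and let $T$ be nonexpansive with a fixed point. Then
$$\mathbb E\|x_n-Tx_n\|^2\le\frac Cn\operatorname{dist}(x_1,\operatorname{Fix}(T))^2,$$
where $C$ depends only on the law of $\omega$.

Indeed, for $\alpha=\alpha'=0$, the proofs of (2.7), (2.12) and (2.13) use neither $f$ nor the ball $D$. They give $\mathbb EV'\le V$ for large $K$. So $\mathbb EV_*(x_n)$ is nonincreasing, where $V_*(x)=\inf_{\xi\in H}V(x,\xi,0)$. By (2.7) and the choice $\xi=Q_0x$, the function $V_*(x)$ is comparable to $\|Ax\|^2$. Finally, (1.2), which holds at every fixed point, gives $\sigma\sum_n\mathbb Er_n^2\le\operatorname{dist}(x_1,\operatorname{Fix}(T))^2$.

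*Example 2.11.* Let $\omega=3/2$ with probability $q>0$, and $\omega=1/2$ otherwise. This law is admissible exactly when $q\le1/4$, and then $\kappa=\log_2(1/q)$. Take $q=1/16$ and $\alpha_n=(n+1)^{-\mu}$ with $0<\mu\le1$. Theorem 2.3 gives convergence in mean square for every such $\mu$. By Theorem 2.4, almost sure convergence holds for all nonexpansive mappings with a fixed point exactly when $\mu>1/4$.

Theorem 1.1 treats nonexpansive and quasinonexpansive mappings alike, and so does Theorem 2.3. Our last example shows that almost sure convergence separates the two classes.

*Example 2.12.* Assume (B), and let $\{\alpha_n\}$ be any sequence satisfying (C1) and (C2). On $\ell^2$, put $d_k=2^{-k}$ and $f\equiv(2d_k)_k$, and define
$$(Tx)_k=\begin{cases}-x_k,&|x_k|\ge d_k,\\(1-\varepsilon_k)x_k,&|x_k|<d_k,\end{cases}$$
where $\varepsilon_k\in(0,1)$ will be chosen below. This mapping is Borel, $\|Tx\|\le\|x\|$, and $|x_k-(Tx)_k|\ge\varepsilon_k|x_k|$. So $T$ is quasinonexpansive, $\operatorname{Fix}(T)=\{0\}$, and $I-T$ is demiclosed at zero. By Theorem 2.3, the process converges to $0$ in mean square. We choose the $\varepsilon_k$ so that it is almost surely unbounded.

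Take $\omega_*>1$ with $\pi=\mathbb P(\omega\ge\omega_*)>0$, and take $N$ such that
$$(1-\alpha_n)(2\omega_*-1)-2\alpha_n\ge\omega_*\qquad(n\ge N).$$
Fix $k$, and let $y_n$ be the $k$th coordinate of the $n$th iterate. Choose integers $L$ and $J$ with $\omega_*^Ld_k\ge k$ and $(1-\pi^L)^J\le2^{-k}$. By (C2), there are successive disjoint integer intervals $[a_i,b_i+L]$, $1\le i\le J$, lying beyond $N$, with $\sum_{a_i\le n<b_i}\alpha_n\ge4$. Choose $\varepsilon_k$ so that $\bar\omega\varepsilon_k\le\alpha_n/2$ on all these intervals.

On these intervals, $|y_n|<d_k$ implies
$$y_{n+1}-y_n=\alpha_n(2d_k-y_n)-(1-\alpha_n)\omega_n\varepsilon_ky_n\ge\alpha_nd_k/2.$$
Hence each $[a_i,b_i]$ contains a first time $n$ with $|y_n|\ge d_k$. With conditional probability $\pi^L$, the next $L$ relaxations are all at least $\omega_*$. Each of those steps multiplies the absolute value of the coordinate by at least $\omega_*$, so that $|y_{n+L}|\ge k$. Therefore
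$$\mathbb P\big(\sup_n\|x_n\|<k\big)\le(1-\pi^L)^J\le2^{-k}$$
for every $k$, and $\{x_n\}$ is almost surely unbounded.

## 3. Conclusion

For independent, identically distributed relaxations and convergence in mean square, the range $0<\omega<1$ of Theorem 1.1 is replaced by the exact condition $\mathbb E\,\omega(1-\omega)\ge0$, $\mathbb P(\omega\in\{0,1\})<1$. For bounded nonnegative laws of this kind that exceed $1$, and nonincreasing weights, the series $\sum\alpha_n^\kappa$ decides almost sure convergence in the nonexpansive class. In the boundary case $\kappa=2$, we have proved sufficiency only under (C3). For these laws, no choice of weights satisfying (C1) and (C2) guarantees almost sure convergence in the full quasinonexpansive class.
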